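# Maintaining Horn Cores under Small Updates Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In the incremental recompilation scheme of Gogic, Papadimitriou and Sideri (1998), a Horn lower bound on a knowledge base is maintained by updating it and then passing to a Horn core of the result. They gave a linear-time algorithm for single Horn clauses in the formalisms that conjoin consistent information, and asked for extensions to Winslett's formalism and to bounded formulas. We show that neither extension can be iterated efficiently unless P = PSPACE: inference from the lower bound is PSPACE-hard, *however the cores are chosen and however they are represented*. In Winslett's formalism, each update need only be a Horn clause with at most two literals. In the other standard model-based formalisms, it suffices to conjoin such a clause with at most one variable. The hardness comes entirely from the approximation, since in our examples the exact result is one binary clause and some literals. We give a choice of cores that attains the PSPACE bound. For the same updates we also prove, unconditionally, that every choice of cores may require Horn formulas of length $2^{N^{\Omega(1)}}$ on inputs of length $N$, even with auxiliary variables. Finally, deciding whether some choice of cores makes the final lower bound exact is NEXP-complete.

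## 1. Introduction

Selman and Kautz (1996) proposed answering queries about a propositional formula from two Horn approximations: its strongest Horn consequence, the *envelope*, and a weakest Horn formula implying it, a *core*. Gogic, Papadimitriou and Sideri (1998), henceforth GPS, made this idea dynamic. When new information arrives, their scheme applies a minimum-change operator to each bound and approximates the result again. They wanted the scheme to be *inductive*, so that its computational advantages would survive any number of changes.

GPS achieved this for changes by one Horn clause, in the formalisms that simply add consistent information. They left two extensions open. One is Winslett's formalism, the only one for which they could guarantee that the lower bound keeps implying the upper bound. The other is change by any formula with a bounded number of variables.

For the lower bound, later work gives grounds for optimism. A bounded change of a Horn formula is a disjunction of boundedly many Horn formulas, at most one for each pair of old and new values of the affected variables. Eiter, Ibaraki and Makino (2001) showed that a core of such a disjunction can be found in polynomial time, although the envelope of a bounded disjunction can be exponentially long (see also Eiter & Makino, 2008). So each single step is easy. A sequence of steps can forget variables, which may lengthen a Horn formula exponentially, but auxiliary variables remove that growth (Liberatore, 2020). Moreover, cores are not unique, and one may hope to pick convenient ones.

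The known negative results do not rule out this hope. Kavvadias, Papadimitriou and Sideri (1993) proved that finding a *largest* core of a list of models is NP-hard, whereas the scheme accepts any core. The hardness results of Cadoli and Scarcello (2000) concern cores of arbitrary CNF formulas. Those of Eiter and Gottlob (1992, 1996) concern exact change, and the size bounds of Adaricheva, Sloan, Szörényi and Turán (2012) concern Horn contraction.

We show that *the requirement to take some core at every step is enough to evaluate quantified Boolean formulas*. A small example shows the mechanism. Write a model as its set of true variables. Suppose that the knowledge base has the models $\emptyset,\{p\},\{q\}$, and possibly also $\{w\}$. Update it, in Winslett's sense, by $p\to w$ and then by $q\to w$. The models $\{p\}$ and $\{q\}$ become $\{p,w\}$ and $\{q,w\}$.

If their intersection $\{w\}$ is present, the result is Horn and both must be kept. Otherwise a core must discard one of them. Now update by $\neg w$. The exact result is the same in the two cases, but the lower bound allows both $p$ and $q$ precisely when $\{w\}$ was present. We cannot predict which model a core discards, but we know whether it discards one. We shall run this test on exponentially many truth assignments at once, and feed its answers into further tests.

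Three qualifications are in order. Our bounds concern sequences of changes, so they do not contradict the conjecture of GPS about a single bounded change. They use the maximality of cores, and do not apply to schemes that settle for non-maximal lower bounds. And they are worst-case results.

## 2. Negative Results

We identify a formula with its set of models over a given finite vocabulary. A set of models is definable by a Horn formula if and only if it is closed under pairwise intersection, and we then call the set *Horn*. The *envelope* of a set is its closure under intersection. A *core* is a maximal Horn subset. Every Horn subset extends to a core.

The model-based formalisms define $\Gamma+\phi$ through the differences $m\triangle m'$, where $m\models\Gamma$ and $m'\models\phi$. We divide them into two groups (see Eiter & Gottlob, 1992, for the original sources).

1. The *pointwise* formalisms select, for each model $m$ of $\Gamma$, the models $m'$ of $\phi$ with minimal difference, and take the union. Minimality is by inclusion for Winslett and by cardinality for Forbus.

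2. The *conjoining* formalisms return $\Gamma\wedge\phi$ whenever it is satisfiable. Otherwise Borgida's agrees with Winslett's, while Satoh's and Dalal's minimize over all pairs $(m,m')$, by inclusion and by cardinality respectively. GPS use a version of Forbus's formalism that also conjoins when it can, and we include that version in this group.

A *history* consists of a vocabulary, a Horn formula $\Gamma_0$, and satisfiable formulas $\phi_1,\dots,\phi_T$. Its total length is denoted by $N$. A *run* is a sequence $L_0=\Gamma_0,L_1,\dots,L_T$ in which each $L_i$ is a core of $L_{i-1}+\phi_i$. We call $L_T$ an *outcome* of the history. Taking envelopes instead of cores gives the *upper bound*. Taking no approximation gives the *exact result*.

A history is *simple* if $\Gamma_0$ is the tautology and each $\phi_i$ has the following form:

- in a pointwise formalism, a Horn clause with at most two literals;
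- in a conjoining formalism, such a clause, possibly conjoined with one variable.

The following three theorems hold in each of the formalisms above.

**Theorem 1:** From a closed quantified Boolean formula $\Phi$ one can compute in polynomial time a simple history, two variables $p,q$, and a conjunction of literals $\tau$ fixing all other variables, such that:

(i) The exact result and the upper bound are both $(\neg p\vee\neg q)\wedge\tau$.

(ii) If $\Phi$ is true, every outcome is $(\neg p\vee\neg q)\wedge\tau$.

(iii) If $\Phi$ is false, every outcome is $\neg p\wedge\tau$ or $\neg q\wedge\tau$.

Thus $\Phi$ is decided by asking whether the lower bound implies $\neg p$ and whether it implies $\neg q$. Unless P = PSPACE, no implementation of the scheme processes simple histories and answers such queries in time polynomial in $N$. This holds for every data structure, even if the whole history is known in advance.

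Say that a formula $\Theta$ *represents* a set $L$ if $L$ is obtained from the models of $\Theta$ by deleting any auxiliary variables. For Horn representations no complexity assumption is needed.

**Theorem 2:** There are a constant $\delta>0$ and simple histories of arbitrarily large length $N$ with the following properties. The exact result and the upper bound consist of one binary clause and a conjunction of literals. Every Horn formula that represents any outcome has length at least $2^{N^\delta}$.

Theorem 1 concerns following an arbitrary run. The last theorem concerns finding a good one.

**Theorem 3:** Deciding whether a simple history has an outcome equal to its exact result is NEXP-complete. For every $\epsilon>0$, it is NEXP-hard to estimate the largest number of models of an outcome within a factor of $2^{N^{1-\epsilon}}$.

Theorem 1 is proved for the pointwise formalisms in Section 3 and transferred to the others in Section 4.1. Theorems 2 and 3 use the same construction, and their proofs are in the Appendix.

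## 3. Computing with Horn Cores

In this section the formalism is pointwise. The two pointwise formalisms agree on a clause $C$: a model satisfying $C$ stays, and a model violating $C$ is replaced by all models obtained by flipping one variable of $C$. We write $H\diamond C$ for the result on a set $H$. The update is *triggered by $x$* if the models of $H$ that violate $C$ are exactly those containing $x$. We record triggers for use in Section 4.1.

A *downset* is a possibly empty family of sets closed under taking subsets. The intersection of a member of a downset with any set is again a member. In particular, downsets are Horn. For a set $\rho$ and a family $X$, put $\rho\cdot X=\{\rho\cup a:a\in X\}$.

We divide the vocabulary into a set $D$ of *data variables* and a set of *markers*. A *state on* $A\subseteq D$ is a set of the form
$$2^A\ \cup\ \bigcup_{t\text{ a marker}}\{t\}\cdot X_t ,$$
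where each $X_t\subseteq 2^A$ is a downset. A state is itself a downset. We say that $t$ *holds at* $a$ if $a\in X_t$. This gives a truth value at $a$ to every negation-free CNF formula over the markers, with an empty clause holding nowhere.

**Initialization.** Suppose that each $X_t$ is to be either empty or of the form $2^{A_t}$, with $A_t\subseteq D$. The corresponding state on $D$ is defined by these clauses:

- $\neg t\vee\neg t'$ for distinct markers $t,t'$;
- $\neg t$ if $X_t$ is empty;
- $\neg t\vee\neg d$ if $X_t=2^{A_t}$ and $d\in D\setminus A_t$.

Updating a downset by a negative clause just conjoins the clause, since all replacements of violating models are already present. These clauses, given one at a time, therefore lead from the tautology to the desired state.

Our first operation computes disjunctions of markers.

**Claim 1:** Let $t,w$ be distinct markers. Updating a state by $t\to w$ and then by $\neg t\vee\neg w$ replaces $X_w$ by $X_w\cup X_t$ and changes nothing else. Both updates are triggered by $t$, and both results are Horn.

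**Proof:** Let $J$ be the downset of models not containing $t$. The first update replaces $\{t\}\cdot X_t$ by $\{t,w\}\cdot X_t$ and $X_t$, and $X_t\subseteq J$. The result $J\cup\{t,w\}\cdot X_t$ is Horn, because $J$ is a downset and the second part is closed under intersection. The second update replaces that part by $\{t\}\cdot X_t\cup\{w\}\cdot X_t$. □

The next claim generalizes the example in the introduction. It identifies a set on which all cores agree.

**Claim 2:** Let $J$ be a downset in which the variables $r,s$ do not occur. Let $\rho,\sigma$ be sets of variables disjoint from a set $B$, with $r\in\rho\setminus\sigma$ and $s\in\sigma\setminus\rho$. For downsets $R,S\subseteq2^B$, put
$$[R,S]=J\cup\rho\cdot R\cup\sigma\cdot S,\qquad W=\{b\subseteq B:(\rho\cap\sigma)\cup b\in J\}.$$

(a) The envelope of $[R,S]$ is $[R,S]\cup(\rho\cap\sigma)\cdot(R\cap S)$. The set $[R,S]$ is Horn if and only if $R\cap S\subseteq W$.

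(b) Every core of $[R,S]$ has the form $[R',S']$, for downsets $R'\subseteq R$ and $S'\subseteq S$ with
$$R'\cap S'=R\cap S\cap W.$$
If $R\cup S$ is nonempty, so is $R'\cup S'$.

**Proof:** (a) Intersections involving a member of $J$ lie in $J$. Each of $\rho\cdot R$ and $\sigma\cdot S$ is closed under intersection. Since $R,S$ are downsets, the intersections of a member of one with a member of the other form exactly $(\rho\cap\sigma)\cdot(R\cap S)$. Intersecting a member of this last family with another member, or with a member of $\rho\cdot R$ or $\sigma\cdot S$, gives a member of the same family. This proves the formula for the envelope. The members of that family contain neither $r$ nor $s$, so they lie in $[R,S]$ exactly when they lie in $J$.

(b) Let $K$ be a core. Let $R_0$ be the downset generated by $\{b\in R:\rho\cup b\in K\}$, and define $S_0$ in the same way from $S$ and $\sigma$.

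Suppose that $b\in R_0\cap S_0$. Then $b\subseteq b_1\cap b_2$ for some $\rho\cup b_1$ and $\sigma\cup b_2$ in $K$. The intersection of these two models is in $K$ and contains neither $r$ nor $s$, so it is in $J$. Hence $b_1\cap b_2\in W$. As $W$ is a downset, $b\in W$.

Now put $R'=R_0\cup(R\cap W)$ and $S'=S_0\cup(S\cap W)$. Since $R_0\cap S_0\subseteq W$, we have $R'\cap S'=R\cap S\cap W$. By (a), $[R',S']$ is Horn. Also $K\subseteq[R',S']\subseteq[R,S]$, so maximality gives $K=[R',S']$.

Finally, $[R,\emptyset]$ and $[\emptyset,S]$ are Horn. Thus $[\emptyset,\emptyset]$ is not maximal unless $R$ and $S$ are both empty. □

We combine these claims into a procedure that evaluates a CNF formula and eliminates one data variable. Suppose that we have a state on $A$. Let $u\in A$ and $B=A\setminus\{u\}$. Let $\Psi=C_1\wedge\dots\wedge C_k$ be a negation-free CNF formula over the markers. Let $r,s,w_1,\dots,w_k$ be distinct markers not occurring in $\Psi$, with
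$$X_r=X_s=2^B,\qquad X_{w_1}=\dots=X_{w_k}=\emptyset .$$
Then $\mathrm{EVAL}(u,\Psi,r,s)$ is the following sequence of single-clause updates.

1. For each $j$ and each marker $t$ in $C_j$: first $t\to w_j$, then $\neg t\vee\neg w_j$.
2. First $r\to u$, then $s\to u$.
3. For $j=1,\dots,k$: first $r\to w_j$, then $s\to w_j$, then $\neg w_j$.
4. $\neg u$.

**Claim 3:** Let $Y$ be the set of $b\subseteq B$ such that $\Psi$ holds at $b\cup\{u\}$ before the call.

(a) For every choice of cores, the call ends in a state on $B$ whose downsets satisfy
$$X'_r\cap X'_s=Y,\qquad X'_r\cup X'_s\ne\emptyset,\qquad X'_t=X_t\cap2^B\ \text{ for }t\ne r,s.$$

(b) If $k=1$ and $R,S\subseteq 2^B$ are downsets with $R\cap S\subseteq Y$, the cores can be chosen so that $R\subseteq X'_r$ and $S\subseteq X'_s$.

(c) With envelopes, or with no approximation, the call ends in the state on $B$ with $X'_r=X'_s=2^B$ and $X'_t=X_t\cap 2^B$ for the other markers.

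(d) In all these cases, each update is triggered by the variable written first in it.

**Proof:** By Claim 1, after stage 1 each $w_j$ holds exactly where $C_j$ does. For $0\le j\le k$, let $J_j$ consist of the models at that moment that contain none of $r,s,w_1,\dots,w_j$. Each $J_j$ is a downset containing $2^A$. Hence Claim 2(a), with $J=J_j$, shows that $[R,S]$ is Horn whenever $\rho\cap\sigma\subseteq\{u\}$.

In stage 2, a violating model either gains $u$ or loses its marker. In the second case it lands in $2^A$, which is already present. Both results are therefore Horn, and we reach
$$J_0\cup\{r,u\}\cdot2^B\cup\{s,u\}\cdot2^B .$$

Suppose that round $j$ of stage 3 begins with
$$J_{j-1}\cup\{r,u\}\cdot R\cup\{s,u\}\cdot S$$
for downsets $R,S\subseteq 2^B$. The update $r\to w_j$ changes the prefix $\{r,u\}$ to $\{r,u,w_j\}$, the other replacements again lying in $2^A$. The two prefixes still meet in $\{u\}$, so the result is Horn.

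The update $s\to w_j$ then gives $[R,S]$ with $J=J_{j-1}$, $\rho=\{r,u,w_j\}$ and $\sigma=\{s,u,w_j\}$. The set $W$ of Claim 2 is now
$$W_j=\{b\subseteq B: C_j\text{ held at }b\cup\{u\}\text{ before the call}\}.$$
Any core replaces $R,S$ by downsets $R',S'$ with $R'\cap S'=R\cap S\cap W_j$, and keeps their union nonempty. The update $\neg w_j$ deletes $w_j$ from every model. This leaves the Horn set
$$J_j\cup\{r,u\}\cdot R'\cup\{s,u\}\cdot S',$$
as required for the next round.

After round $k$, the two downsets intersect in $W_1\cap\dots\cap W_k=Y$. Stage 4 deletes $u$ from every model. For a downset $X\subseteq 2^A$ we have $\{a\setminus\{u\}:a\in X\}=X\cap2^B$, and (a) follows.

For (b), the only choice is that of a core of $[2^B,2^B]$. The subset $[R,S]$ is Horn by Claim 2(a), so we may choose a core containing it.

For (c), without approximation both downsets remain $2^B$ throughout. Taking the envelope after $s\to w_j$ adds only $\{u,w_j\}\cdot2^B$. The next update sends these models into $2^A$, so the round ends as it does without approximation.

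For (d), stage 1 is covered by Claim 1, and an update $\neg x$ is always triggered by $x$. In the displayed sets, whenever $r\to x$ or $s\to x$ is about to be applied, no model containing the premise contains $x$. □

In all our histories, data variables are eliminated in a fixed order and each call has its own markers $r,s,w_j$. We initialize them to the values which that call requires. By Claim 3, earlier calls leave these values intact.

We can now evaluate quantifiers. Take data variables $u_i,v_i$ for $1\le i\le n$. Encode $\alpha\in\{0,1\}^i$ in the usual two-rail manner:
$$a_\alpha=\{u_j:\alpha_j=1\}\cup\{v_j:\alpha_j=0\}.$$

**Claim 4:** Consider a state on the disjoint union $G\cup\{z\}\cup\{u_1,v_1,\dots,u_n,v_n\}$, a negation-free CNF formula $\Psi_n$ over its markers, and quantifiers $Q_1,\dots,Q_n$. Using further markers initialized as above, one can construct from $\Psi_n$ and the quantifiers, in polynomial time, a sequence of triggered updates with the following effect. Every choice of cores leads to a set
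$$2^G\cup\{p\}\cdot X_p\cup\{q\}\cdot X_q,$$
where $X_p,X_q$ are downsets, not both empty, and
$$g\in X_p\cap X_q\iff Q_1\alpha_1\cdots Q_n\alpha_n\ [\Psi_n\text{ holds at }g\cup a_\alpha\text{ in the given state}].$$
With envelopes, or with no approximation, the sequence leads to the same form with $X_p=X_q=2^G$.

**Proof:** For $i=n,\dots,1$, perform $\mathrm{EVAL}(u_i,\Psi_i,r_i,s_i)$ and then $\mathrm{EVAL}(v_i,\Psi_i,r'_i,s'_i)$, and define
$$\Psi_{i-1}=\begin{cases}r_i\wedge s_i\wedge r'_i\wedge s'_i&\text{if }Q_i=\forall,\\ (r_i\vee r'_i)\wedge(r_i\vee s'_i)\wedge(s_i\vee r'_i)\wedge(s_i\vee s'_i)&\text{if }Q_i=\exists.\end{cases}$$
The second formula is equivalent to $(r_i\wedge s_i)\vee(r'_i\wedge s'_i)$.

Fix $b=g\cup a_\alpha$, where $g\subseteq G$ and $\alpha\in\{0,1\}^{i-1}$. By Claim 3(a), the first call makes $r_i\wedge s_i$ hold at $b$ exactly when $\Psi_i$ held at $b\cup\{u_i\}$. It does not change the value of $\Psi_i$ at $b\cup\{v_i\}$. The second call gives that value to $r'_i\wedge s'_i$ at $b$, and does not change $r_i,s_i$ at $b$.

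So the value of $\Psi_{i-1}$ at $b$ is obtained by applying $Q_i$ to the values of $\Psi_i$ at $g\cup a_{\alpha1}$ and $g\cup a_{\alpha0}$. By induction, $\Psi_0$ holds at $g$ exactly when the quantified statement is true.

Now perform $\mathrm{EVAL}(z,\Psi_0,p,q)$. This reads $\Psi_0$ at $g\cup\{z\}$, and the induction above applies equally with $g\cup\{z\}$ in place of $g$. **We therefore use the claim only when $z$ is a dummy variable, meaning that $\Psi_n$ has the same value at $g\cup\{z\}\cup a_\alpha$ as at $g\cup a_\alpha$; this is an additional hypothesis of the claim**, and we verify it in each application. Under it, $X_p\cap X_q$ is as asserted.

Finish by updating with $\neg t$ for each marker $t\neq p,q$. This empties $X_t$ and changes nothing else. The remaining assertions follow from Claim 3. □

**Proof of Theorem 1 for pointwise formalisms:** We may assume that $\Phi=Q_1x_1\cdots Q_nx_nF$ with $F$ in CNF. Take $G=\emptyset$ and $D=\{z,u_1,v_1,\dots,u_n,v_n\}$. Give each literal $\ell$ a marker $t(\ell)$, initialized by
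$$X_{t(x_i)}=2^{D\setminus\{v_i\}},\qquad X_{t(\neg x_i)}=2^{D\setminus\{u_i\}}.$$
Let $\Psi_n$ be $F$ with each literal replaced by its marker. These markers do not depend on $z$, so $z$ is a dummy variable. Moreover, $\Psi_n$ holds at $a_\alpha$ exactly when $\alpha\models F$.

The history consists of the initialization followed by the updates of Claim 4. Let $\tau$ negate all variables other than $p,q$. The exact result and the upper bound are $\{\emptyset,\{p\},\{q\}\}$. Every outcome is a subset of this set that contains $\emptyset$ and at least one of $\{p\},\{q\}$. It contains both exactly when $\Phi$ is true. □

## 4. Discussion

### 4.1 The Conjoining Formalisms

A conjoining formalism deletes violating models whenever some model satisfies the new formula. To make it imitate a pointwise update, we put all models at distance exactly one from the new formula. First we note that unrelated variables do no harm.

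**Claim 5:** Let $P$ be a nonempty Horn set on a vocabulary disjoint from that of $H$ and $\phi$. In every formalism, $(H\times P)+\phi=(H+\phi)\times P$. The envelope of $H\times P$ is the product of the envelope of $H$ with $P$. The cores of $H\times P$ are the sets $K\times P$, where $K$ is a core of $H$.

**Proof:** The factor $P$ does not affect consistency with $\phi$. A minimal difference contains no variable of $P$, and every difference available for $H$ is available with any fixed member of $P$. This proves the first assertion. The second holds because intersections are taken separately in the two factors.

For the third, the projection $K$ of a Horn subset of $H\times P$ is a Horn subset of $H$. The given subset is contained in the Horn set $K\times P$. So the maximal Horn subsets are exactly these products with $K$ maximal. □

**Claim 6:** Suppose that the update of a nonempty set $H$ by a clause $C$ is triggered by $x$. Let $e$ be a new, unconstrained variable. In every conjoining formalism, the successive changes
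$$e\to x,\qquad x\to e,\qquad C\wedge e$$
produce $(H\diamond C)\wedge e$. If $H$ is Horn, so are the two intermediate results.

**Proof:** The first two changes are consistent with the current set. They are therefore conjunctions, and they give $H\wedge(e\leftrightarrow x)$. Consider a model $m$ of this formula.

If $x\notin m$, then $m$ satisfies $C$ and falsifies $e$. Every model of $C\wedge e$ differs from $m$ in $e$, and flipping $e$ alone suffices.

If $x\in m$, then $m$ satisfies $e$ and violates $C$. Every model of $C\wedge e$ differs from $m$ in a variable of $C$, and flipping any one such variable suffices.

Thus no difference is empty, and every difference for $m$ contains a singleton difference for the same $m$. The minimal differences are exactly these singletons, whether we minimize by inclusion or by cardinality, and whether for each $m$ or over all pairs. They produce $(H\diamond C)\wedge e$. □

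Now take any history built as in Section 3. Keep its initialization. All of its clauses are satisfied by $\emptyset$, so they are again simply conjoined. Replace each later update by the three changes of Claim 6, with a new variable $e$ each time. The new history is simple.

Between these blocks of three, the used variables $e$ are true and the unused ones are unconstrained. By Claims 5 and 6, the outcomes, the upper bound and the exact result of the new history are those of the old one, conjoined with all the variables $e$. This completes the proof of Theorem 1. It also shows that the lower bounds in the Appendix need only be proved for pointwise formalisms.

### 4.2 The Limits of the Lower Bounds

Slightly simpler changes are tractable. In a conjoining formalism, the algorithm of GPS handles a single Horn clause $\phi$ while adding $O(|\phi|)$ literals, so it processes a whole history in polynomial time. Hence the extra conjunct $e$ cannot be dropped unless P = PSPACE.

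In a pointwise formalism, an update by a literal on $x$ can be performed by renaming $x$ to a new auxiliary variable and adding the literal. The result is Horn, so no approximation is needed. Hence binary clauses cannot be replaced by unit clauses, under the same assumption.

The use of two queries in Theorem 1 is also essential in the pointwise formalisms. There every outcome is contained in the exact result. Conversely, a model of the exact result ends a sequence of models, each a replacement of its predecessor or equal to it. Since singletons are Horn, some run retains this whole sequence. So the exact result is the union of the outcomes.

A clause query on which all outcomes agree therefore has the same answer for the exact result. For simple histories this is a coNP question, since a sequence of models witnesses non-implication. One such query could not decide $\Phi$ unless NP = PSPACE.

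Finally, PSPACE cannot be replaced by a larger class.

**Theorem 4:** There is a rule selecting a core of every set of models such that, in each formalism and for arbitrary histories, one can decide in polynomial space whether the resulting outcome implies a given clause.

**Proof:** Let $S$ be a set of models on $n$ variables, and put $K_{-1}=\emptyset$. For $j=0,\dots,n$, call $m\in S$ a *candidate* if $|m|=j$ and $m\cap m'\in K_{j-1}$ for every $m'\in K_{j-1}$. Join two distinct candidates by an edge if their intersection is not in $K_{j-1}$. Obtain $K_j$ by adding a maximal independent set of this graph to $K_{j-1}$. By construction, each $K_j$ is Horn.

Suppose that $K_n\subsetneq K'\subseteq S$ with $K'$ Horn. Choose $m\in K'\setminus K_n$ of least size $j$. For every $m'\in K_j$, the set $m\cap m'$ lies in $K'$ and has size less than $j$, so it lies in $K_{j-1}$. Thus $m$ was a candidate adjacent to no chosen candidate, a contradiction. Hence $K_n$ is a core.

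A maximal independent set can be computed by logspace-uniform circuits of polynomial size and polylogarithmic depth (Karp & Wigderson, 1985; Luby, 1986). Fix such circuits to complete the rule. They give uniform circuits of size $2^{O(n)}$ and depth $n^{O(1)}$ that map the truth table of $S$ to that of $K_n$.

The truth table of $H+\phi$ is obtained from those of $H$ and $\phi$ within the same bounds, since its definition uses a constant number of quantifiers over models. The same is true of testing implication of a clause. Composing these circuits along the history gives a circuit of depth $N^{O(1)}$ whose gates have names of polynomial length and whose wiring is computable in polynomial space. Depth-first evaluation of this circuit takes polynomial space. □

### 4.3 Open Problems

Claim 2 uses maximality to force the retention of models. Does some weaker guarantee of quality allow a useful Horn lower bound to be maintained in polynomial time under Winslett's updates? Our histories also update some variables many times, and we do not know the complexity when each variable occurs in only one update. Finally, we have not optimized the exponent in Theorem 2. Can it be made arbitrarily close to one?

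## Appendix

By Section 4.1, it suffices to construct the hard histories for the pointwise formalisms.

**Proof of Theorem 2:** We use the following result of Alon and Boppana (1987). For $\kappa=\lfloor\frac14(\nu/\log\nu)^{2/3}\rfloor$, monotone circuits that detect a $\kappa$-clique in a graph on $\nu$ vertices have size $\exp(\Omega((\nu/\log\nu)^{1/3}))$.

Let $G=\{d_{ij}:1\le i<j\le\nu\}$, so that subsets of $G$ are graphs. A graph has no $\kappa$-clique if and only if every vertex set is smaller than $\kappa$ or contains a non-edge. Write this as $\forall x\,\exists y\,F$, where $F$ consists of:

- the clause $y_0\vee\bigvee_{i<j}y_{ij}$;
- the clauses $\neg y_{ij}\vee x_i$, $\neg y_{ij}\vee x_j$ and $\neg y_{ij}\vee\neg d_{ij}$;
- the gate clauses of a polynomial-size circuit making $y_0$ equivalent to $\sum_i x_i<\kappa$, with the gate variables included in $y$.

Treat the literals of the quantified variables as in Theorem 1. The variables $d_{ij}$ occur only negatively. Make them data variables, and replace $\neg d_{ij}$ by a marker initialized to $2^{D\setminus\{d_{ij}\}}$. None of these markers depends on $z$, so Claim 4 applies.

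We obtain a simple history of length $\nu^{O(1)}$. Its exact result and upper bound consist of $\neg p\vee\neg q$ and the negations of all variables outside $G\cup\{p,q\}$. In every outcome, $X_p\cap X_q$ is the set of graphs without a $\kappa$-clique.

Let $\Theta$ be a Horn formula of length $\ell$ representing an outcome. Since $X_p$ is a downset,
$$g\notin X_p\iff\Theta\wedge p\wedge\bigwedge_{d\in g}d\ \text{ is unsatisfiable}.$$
The same holds for $q$. These equivalences are unaffected by the additional true variables of Section 4.1.

We now use the standard translation of unit propagation into monotone circuits (compare Bessiere, Katsirelos, Narodytska & Walsh, 2009). The displayed formula is unsatisfiable exactly when forward chaining from $g\cup\{p\}$ derives all variables of a negative clause of $\Theta$. Forward chaining stabilizes within $\ell$ rounds, and each round takes $O(\ell)$ AND and OR gates.

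So the conditions $g\notin X_p$ and $g\notin X_q$ have monotone circuits of size $O(\ell^2)$. Their disjunction detects a $\kappa$-clique. It follows that $\ell\ge\exp(\Omega((\nu/\log\nu)^{1/3}))$, which is at least $2^{N^\delta}$ for a fixed $\delta>0$ and all large $\nu$. □

**Proof of Theorem 3:** For membership in NEXP, in any formalism, guess the truth tables of a run. Changes and envelopes of truth tables can be computed in exponential time. A Horn set $K\subseteq S$ is a core if and only if there is no $m\in S\setminus K$ for which the envelope of $K\cup\{m\}$ is contained in $S$. We can therefore verify the run and compare its outcome with the exact result.

For hardness we use dependency quantified Boolean formulas. An instance consists of a CNF formula $F(x_1,\dots,x_n,y_1,\dots,y_h)$ and sets $I_1,\dots,I_h\subseteq\{1,\dots,n\}$. It is true if there are Boolean functions $f_j$, each depending only on the coordinates in $I_j$, such that
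$$F(\alpha,f_1(\alpha),\dots,f_h(\alpha))$$
holds for all $\alpha\in\{0,1\}^n$. Deciding this is NEXP-complete (Peterson, Reif & Azhar, 2001). The CNF restriction is harmless, since gate variables may depend on all coordinates.

Take $D=\{z,z_1,\dots,z_h\}\cup\{u_i,v_i:1\le i\le n\}$. Initialize $t(x_i)$ and $t(\neg x_i)$ as in Theorem 1. Add markers $o_i$ with $X_{o_i}=2^{D\setminus\{u_i,v_i\}}$. For $j=1,\dots,h$, perform
$$\mathrm{EVAL}\Big(z_j,\ \bigvee_{i\in I_j}o_i,\ t(y_j),\ t(\neg y_j)\Big).$$
Let $R_j,S_j$ be the downsets of $t(y_j),t(\neg y_j)$ after these $h$ calls. By Claim 3(a),
$$a\in R_j\cap S_j\iff a\text{ contains neither }u_i\text{ nor }v_i\text{ for some }i\in I_j. \tag{$*$}$$

Let $\Psi_n$ be $F$ with its literals replaced by their markers. We check that $z$ is a dummy variable. The markers of the $x$-literals do not depend on $z$. In call $j$, the chosen core is $[R',S']$, where $(R',S')$ is a maximal pair of downsets whose intersection lies in a set $W$ that does not depend on $z$. Replacing $R'$ by $\{b:b\setminus\{z\}\in R'\}$, and likewise $S'$, gives downsets containing them whose intersection still lies in $W$. By maximality, $R'$ and $S'$ do not depend on $z$ either.

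Continue with the updates of Claim 4, taking $G=\emptyset$ and all quantifiers universal. The exact result has three models. The outcome equals it if $\Psi_n$ held at every $a_\alpha$ after the first $h$ calls. Otherwise the outcome has two models.

*Suppose that some outcome is exact.* For an assignment $\alpha$, let $a_\alpha^j=a_\alpha\cap\{u_i,v_i:i\in I_j\}$. Define $f_j(\alpha)=1$ if and only if $a_\alpha^j\in R_j$. This function depends only on the coordinates in $I_j$.

If $t(y_j)$ holds at $a_\alpha$, then $a^j_\alpha\in R_j$ because $R_j$ is a downset, so $f_j(\alpha)=1$. If $t(\neg y_j)$ holds at $a_\alpha$, then $a_\alpha^j\in S_j$. By $(*)$ it follows that $a_\alpha^j\notin R_j$, so $f_j(\alpha)=0$. Thus every literal whose marker holds at $a_\alpha$ is true under $(\alpha,f_1(\alpha),\dots,f_h(\alpha))$. Since $\Psi_n$ holds at every $a_\alpha$, the instance is true.

*Conversely, suppose that $f_1,\dots,f_h$ witness the instance.* For call $j$, let $R$ and $S$ be the downsets generated by $\{a_\alpha:f_j(\alpha)=1\}$ and $\{a_\beta:f_j(\beta)=0\}$. Any such $\alpha,\beta$ differ at some $i\in I_j$, so $a_\alpha\cap a_\beta$ contains neither $u_i$ nor $v_i$.

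By Claim 3(b), the core in call $j$ can be chosen to retain $R$ and $S$. The remaining calls among the first $h$ preserve them. Then the marker of every true literal holds at $a_\alpha$. Since $\Psi_n$ has no negations, it holds at every $a_\alpha$, and the outcome is exact.

For the approximation bound, assume $\epsilon<1$ and let $N_0$ be the length of the history just constructed. Concatenate $c=N_0^{\lceil2/\epsilon\rceil}$ copies on disjoint vocabularies. By Claim 5, the outcomes are exactly the products of outcomes of the copies. The largest has $3^c$ models if the instance is true, and $2^c$ models if it is false.

The total length is $N=O(cN_0\log(cN_0))$, so $N^{1-\epsilon}=o(c)$. For large $N_0$, the ratio $(3/2)^c$ exceeds the square of $2^{N^{1-\epsilon}}$. An estimate within the stated factor therefore decides the instance. □
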